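# A Sharp Order Statistics Bound for Interval Estimation with Control Variates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence bounds for a mean when a control variate of unknown quality is available. Zhao, Yeh and Ermon (2020) bound the mean of a resilient residual by an order statistic plus a correction. For a fixed control variate, their interval does not shrink to a point. We prove a finite-sample inequality for resilient residuals in which the spread of the order statistics is divided by the sample size. Its leading term treats unseen tail mass and sampling noise jointly, and a matching lower bound shows that this term is asymptotically optimal, including its constant. The result covers both fixed and increasingly accurate control variates. It improves the leading constant of Gaffke's bound for bounded residuals with variance of order one over the sample size. It also gives the optimal variance-adaptive constant when only a variance bound is known.

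## 1 Introduction

Surveys and audits often need a guaranteed confidence interval from expensive labels. A cheap predictor with known mean can serve as a control variate, so that only the mean of its residual must be estimated. The accuracy of the predictor is rarely known in advance. The interval should therefore be valid under a weak tail assumption, and short when the residuals turn out to be small.

Zhao et al. (2020) obtain such intervals from order statistics under an assumption called resilience. Their interval is very short for a nearly perfect predictor. However, its length includes the spread of the residuals, which more data does not remove. They ask whether a better trade-off is possible.

Later work attains the normal-theory length with finite-sample validity, for bounded data (Vlassis and Thomas, 2026; Ming et al., 2026) and under a known moment bound of order above two (Ramdas and Martinez-Taboada, 2026). Those efficiency results concern a fixed distribution whose unseen tail is negligible next to the sampling noise. The two effects can be comparable when the predictor is accurate, and also when only a variance bound is known.

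We determine the trade-off between them. Theorem 1 is an explicit confidence bound for resilient residuals, valid for every sample size $m\ge4$. Corollary 2 finds its asymptotic size, and Theorem 2 shows that no valid bound has a smaller one. At 95% confidence, the limiting margin is 33% below Gaffke's in a bounded example and 41% below Catoni's in a finite variance example.

## 2 Problem Setup

Let $Z_1,\dots,Z_m$ be i.i.d. copies of a real random variable $Z$ with mean $\mu$, and let $Z_{(1)}\le\dots\le Z_{(m)}$ be their order statistics. The sample mean, standard error and range are
$$
\bar Z=\frac1m\sum_iZ_i,\qquad \hat y=\frac1m\Big(\sum_i(Z_i-\bar Z)^2\Big)^{1/2},\qquad \Delta=Z_{(m)}-Z_{(1)}.
$$
Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Put $\bar\Phi=1-\Phi$ and $z(\beta)=\Phi^{-1}(1-\beta)$.

A statistic $U$ is a *level-$\zeta$ bound* over a class of laws if $\Pr[\mu>U]\le\zeta$ for every law in the class. Its *margin* is $U-\bar Z$. Lower confidence bounds follow by negating the data.

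### 2.1 Baseline Estimators and Optimality

**Bounded:** Suppose $Z\le b$, and let $(D_0,\dots,D_m)$ be uniform on the simplex, independently of the data. Gaffke's (2005) bound is the $(1-\zeta)$-quantile of $D_0b+\sum_{i\ge1}D_iZ_i$ given the data. Vlassis and Thomas (2026) proved that it has level $\zeta$ over all integrable laws on $(-\infty,b]$. At a fixed bounded law with variance $\tau^2>0$, its margin is asymptotic to $\tau z(\zeta)/\sqrt m$ (Ming et al., 2026).

**Bounded Moments:** Ramdas and Martinez-Taboada (2026) attain the same margin at each fixed law, given a bound on a central moment of order $l>2$. Given only $\operatorname{Var}Z\le\sigma^2$, Catoni's (2012) bound adds $(1+o(1))\sigma\sqrt{2\log(1/\zeta)/m}$ to an M-estimator of $\mu$.

### 2.2 Control Variates

Let $Y$ be the target and $\tilde Y$ a control variate with known mean. With $Z=Y-\tilde Y$, a bound on $\mu$ is a bound on $\mathbb E[Y]=\mathbb E[\tilde Y]+\mu$.

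**Definition 1** (Steinhardt, 2018; Zhao et al., 2020). Let $s:[0,1)\to[0,\infty)$ be nondecreasing. We call $Z$ *$s$-resilient from above* if $\mathbb E[Z\mid B]-\mu\le s(v)$ for all $v$ and all events $B$ with $\Pr[B]\ge1-v$. It is *$s$-resilient* if this holds for both $Z$ and $-Z$.

Here events may use auxiliary randomness, so atoms can be split. For atomless laws this agrees with the convention of Zhao et al. Their three examples are resilient in our sense, with or without atoms:

- If $Z\le b$, then $s=b-\mu$ works from above.
- If $\|Z-\mu\|_l\le\sigma$, Hölder's inequality gives $s(v)=\sigma(1-v)^{-1/l}$.
- If $Z$ is $\sigma^2$-sub-Gaussian, Jensen's inequality gives $s(v)=\sigma\sqrt{2\log(1/(1-v))}$.

Put $r(v)=s(v)(1/v-1)$ and $r(1)=0$, and let $Q_Z$ be the quantile function of $Z$. Applying Definition 1 to the top $1-v$ of the distribution gives
$$
\frac1v\int_0^vQ_Z\ \ge\ \mu-r(v),\qquad 0<v\le1. \tag{1}
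$$
Our confidence bounds use resilience only through (1).

The main theorem of Zhao et al. says that $Z_{(m-k)}+r(v)$ is a level-$\zeta$ bound, for a $v$ satisfying $(m(1-v)+1)^kv^{m-k}\le\zeta$. For $k=0$ they take $v=\zeta^{1/m}$.

## 3 Control Variates Interval Estimation

### 3.1 Estimation by Order Statistics

The algorithm takes $m\ge4$ samples, a level $\zeta\le1/2$, and a slack $0<\eta\le\zeta/2$.

**1)** Set $\zeta'=\zeta-\eta$ and $v_\circ=(\zeta')^{1/(m-1)}$.

**2)** Solve the one-dimensional problem
$$
\Gamma_r(\hat y)=\sup_{v_\circ<v\le1}\Big\{r(v)+\hat y\,z\big(\zeta'/v^{m-1}\big)\Big\}.
$$

**3)** Output
$$
U_r=\min\Big\{Z_{(m)}+r(v_\circ),\ \ \bar Z+\Gamma_r(\hat y)+\frac{40\log(5/\eta)}{m-2}\,\Delta\Big\}. \tag{2}
$$

Running this on $Z$ and on $-Z$, each at level $\zeta/2$, gives a two-sided interval.

To understand Step 2, consider a tail of mass $1-v$. It can move the mean by $r(v)$, but the sample misses it only with probability $v^m$. On that event we can afford the larger conditional error probability $\zeta/v^m$. When the start of the tail is fixed in advance, this reasoning gives a bound with no remainder.

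**Proposition 1.** *Assume (1), and fix $t\in\mathbb R$ and $0\le k<m$. Let $B_k(v)=\Pr[\mathrm{Bin}(m,1-v)\le k]$. Let $q_t(\beta)$ be Gaffke's level-$\beta$ bound with endpoint $t$, computed from the samples that are at most $t$. Then*
$$
\Pr\Big[Z_{(m-k)}\le t\ \text{ and }\ \mu>\sup_{v:\,B_k(v)>\zeta}\big\{r(v)+q_t(\zeta/B_k(v))\big\}\Big]\le\zeta .
$$

All proofs are in Section 6.

Proposition 1 contains the bound of Zhao et al. for every $k$. Indeed, $r$ may be taken nonincreasing in (1), their $v$ satisfies $B_k(v)\le\zeta$, and $q_t\le t$. The supremum is thus at most $t+r(v)$, and one lets $t\uparrow\mu-r(v)$. The proposition says nothing when $Z_{(m-k)}>t$. The main difficulty is to remove the threshold without losing the constant.

### 3.2 Order Statistics Concentration Inequalities

**Theorem 1.** *Let $m\ge4$, $0<\zeta\le1/2$ and $0<\eta\le\zeta/2$. If $Z$ is $s$-resilient from above, or more generally satisfies (1), then*
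$$\Pr[\mu>U_r]\le\zeta .$$

The first entry of (2) is the $k=0$ bound of Zhao et al., with $(m-1,\zeta-\eta)$ in place of $(m,\zeta)$. Taking the minimum costs no further error probability. In the second entry, $\Delta$ is the observed range, so neither boundedness nor finite variance is needed.

In two cases it helps to estimate $r$ from the data.

**Corollary 1.** *Let $\eta\le\zeta/3$. Run the algorithm at level $\zeta-\eta$ with slack $\eta$, using the following $\hat r$ in place of $r$. The output is a level-$\zeta$ bound.*

1. *If $Z\in[a,b]$, take $\hat r(v)=\big(b-\bar Z+(b-a)\sqrt{\log(1/\eta)/(2m)}\big)(1/v-1)$.*
2. *If $\operatorname{Var}Z\le\sigma^2$, take $\hat r(v)=\sqrt{(\sigma^2-\hat\omega)_+(1/v-1)}$, where $M=\sigma^2m^{1/4}$ and*
$$
\hat\omega=\frac1{\lfloor m/2\rfloor}\sum_{i\le m/2}\min\Big\{\frac{(Z_{2i}-Z_{2i-1})^2}2,M\Big\}-M\Big(\sqrt{\frac{\log(1/\eta)}{m-1}}+2(1-v_\circ)\Big).
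$$

For the asymptotic results, fix $\zeta<1/2$ and let $Z=\mu+\tau_mX$, where $X$ has a fixed law with mean 0 and variance 1. The unknown scale $\tau_m>0$ measures the error of the control variate. It is either constant or tends to 0 at an arbitrary rate. Put $y_m=\tau_m/\sqrt m$.

We consider four classes, each with an exponent $\alpha$ and a tail scale $x_m$. Here $\kappa<1$ is any constant.

| Class | $\alpha$ | $x_m$ | True law |
|---|---|---|---|
| Resilient: $s$-resilient laws | see below | $s(1-1/m)/m$ | $\kappa s$-resilient |
| Bounded: laws on $[a,b]$ | $1$ | $(b-\mu)/m$ | in the class |
| Variance: $\operatorname{Var}Z\le\sigma^2$ | $1/2$ | $\sqrt{(\sigma^2-\tau_m^2)/m}$ | $\tau_m\le\kappa\sigma$ |
| Moment: $\lVert Z-\mu\rVert_l\le\sigma$, $l>2$ | $1-1/l$ | $\sigma m^{-\alpha}$ | $\lVert Z-\mu\rVert_l\le\kappa\sigma$ |

In the first row, $s$ is positive and continuous, and $q\mapsto q\,s(1-q)$ is regularly varying at 0 with index $\alpha\in(0,1]$. Define
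$$
W_m=\max_{0\le\lambda<\log(1/\zeta)}\big\{x_m\lambda^\alpha+y_m\,z(\zeta e^\lambda)\big\}, \tag{3}
$$
and let $\lambda_m$ be a maximizer. Note that $W_m\asymp x_m+y_m$.

Let $U$ be the bound of Corollary 1 in the bounded and variance classes, and the bound of Theorem 1 in the other two.

**Corollary 2.** *Suppose $\eta=\eta_m\to0$ and $\log(1/\eta_m)\max_{i\le m}|X_i|/\sqrt m\to0$ in probability. Then $(U-\bar Z)/W_m\to1$ in probability.*

The choice $\eta_m=\zeta/m$ works whenever $\mathbb E[X^2\log^2(2+|X|)]<\infty$. For any $X$ of finite variance, every sufficiently slow sequence works.

**Theorem 2.** *In any of the four classes, let $U'$ be a possibly randomized bound that has level $\zeta$ over the class for every $m$. Let $\varepsilon>0$.*

1. *Its margin satisfies $\limsup_m\Pr[U'-\bar Z\le(1-\varepsilon)W_m]<1$.*
2. *For every real $t$ with $\Phi(t)\ge\limsup_m\zeta e^{\lambda_m}$,*
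$$\limsup_m\Pr\big[U'-\mu\le(1-\varepsilon)W_m+ty_m\big]\le\Phi(t).$$

Part 1 shows that $W_m$ is the smallest possible asymptotic margin. Part 2 shows that the optimality does not come from centering at $\bar Z$. By Corollary 2 and the central limit theorem,
$$\liminf_m\Pr[U-\mu\le(1+\varepsilon)W_m+ty_m]\ge\Phi(t).$$
Thus $U$ asymptotically minimizes all these quantiles of the excess over $\mu$ at once.

### 3.3 Multi-Dimensional Extension

Let $\|\cdot\|$ and $\|\cdot\|_*$ be dual norms on $\mathbb R^d$. Write $\hat y_w$ for the standard error of the projections $\langle w,Z_i\rangle$.

**Theorem 3.** *Suppose $\langle w,Z\rangle$ is $s$-resilient from above whenever $\|w\|_*=1$. For $m,\zeta,\eta$ as in Theorem 1, with probability at least $1-\zeta$,*
$$
\|\mathbb E[Z]\|\le\min\Big\{\max_i\|Z_i\|+r(v_\circ),\ \ \|\bar Z\|+\sup_{\|w\|_*=1}\Gamma_r(\hat y_w)+\frac{40\log(5/\eta)}{m-2}\max_{i,j}\|Z_i-Z_j\|\Big\}.
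$$

### 3.4 Rate Comparison

Let $E$ be a unit exponential variable and $G$ an independent standard normal.

**Proposition 2.** *In the setting of Corollary 2, the following hold.*

1. *If $x_m=o(\tau_m)$, then for each fixed $k$ the margin of Zhao et al., divided by $W_m$, tends to infinity in probability.*
2. *In the bounded class, suppose $\sqrt m\,\tau_m\to t\in(0,\infty)$. Then $m$ times Gaffke's margin converges in probability to the $(1-\zeta)$-quantile $c_t$ of $(b-\mu)E+tG$. Moreover $c_t>\lim mW_m$.*
3. *In the variance class with $\tau_m\equiv\tau$, we have $\tau z(\zeta)<\sqrt m\,W_m<\sigma\sqrt{2\log(1/\zeta)}$.*

| Setting | Zhao et al. | Baseline from Section 2.1 | Optimal margin $W_m$ |
|---|---|---|---|
| Bounded, $\tau_m=t/\sqrt m$ | order $m^{-1/2}$ | $c_t/m$ | $\frac1m\max_\lambda\{(b-\mu)\lambda+t\,z(\zeta e^\lambda)\}$ |
| Variance, fixed $\tau$ | does not vanish | $\sigma\sqrt{2\log(1/\zeta)/m}$ | $\frac1{\sqrt m}\max_\lambda\{\sqrt{(\sigma^2-\tau^2)\lambda}+\tau z(\zeta e^\lambda)\}$ |
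| Moment, $l>2$ | at least order $\tau_m+m^{-\alpha}$ | $\tau z(\zeta)/\sqrt m$, for fixed $\tau$ | $\max_\lambda\{\sigma(\lambda/m)^{\alpha}+y_mz(\zeta e^\lambda)\}$ |

*Table 1: Asymptotic margins.*

For example, take $\zeta=0.05$. In the first row with $b-\mu=t=1$, Gaffke's constant is about $3.49$ and the optimal constant is about $2.33$. In the second row with $\tau=\sigma/2$, Catoni's constant is about $2.45\sigma$ and the optimal constant is about $1.44\sigma$. In these examples $\zeta e^{\lambda_m}$ is about $0.38$ and $0.21$, so Part 2 of Theorem 2 covers the median and all higher quantiles.

## 4 Related Work

Zhao et al. (2020) introduced the link between resilience and order statistics, including the function $r$ and its balance against $v^m$. Prediction-powered inference (Angelopoulos et al., 2023) later used the same residuals with standard confidence intervals.

Romano and Wolf (2000) constructed intervals for bounded means that are valid in finite samples and asymptotically efficient, and proved a lower bound on length. Gaffke's bound was also studied by Learned-Miller and Thomas (2020). Ming et al. (2026) show that it is efficient at fixed laws, although inadmissible in finite samples. Proposition 2 identifies a regime in which it loses in the leading constant.

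For unbounded data, the closest work is Ramdas and Martinez-Taboada (2026), which also allows martingale dependence. Van Parys and Zwart (2026) study minimax constants over moment classes, and Deep et al. (2025) study instance-dependent widths at vanishing error levels. In (3) the level is fixed and the constant adapts to the true variance.

Several of our tools are classical. Lemma 1 is a version, with explicit constants, of the quantile coupling inequalities surveyed by Mason and Zhou (2012), and its proof is Cramér's tilting argument. The lower bound combines the rare contamination of Bahadur and Savage (1956) with the usual local alternatives. Corollary 1 bounds a nuisance parameter first, as in Berger and Boos (1994).

## 5 Conclusion

Under resilience, one explicit bound adapts to the quality of the control variate and attains the optimal margin (3).

The optimality is first-order, one-sided and at a fixed level. The constant 40 is not optimized, so the gains of Theorem 1 require large samples, and we do not claim that it beats the baselines on every sample. A small remainder constant and the optimal two-sided length remain open.

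## 6 Proofs

Besides Hoeffding's inequality and the validity of Gaffke's bound, we use the following facts. Let $S$ be the centered sum of $N\ge2$ i.i.d. variables with values in an interval of length $\Delta$, and let $T^2=\operatorname{Var}S$.

- **Bernstein.** For $K>0$, $\Pr[S<-KT-K^2\Delta/6]\le e^{-K^2/2}$.
- **Berry–Esseen** (Shevtsova, 2011). If $T>0$, the distribution function of $S/T$ is uniformly within $0.48\Delta/T$ of $\Phi$.
- **Sample variance** (Maurer and Pontil, 2009, Theorem 10). Let $\hat T^2$ be the sum of squared deviations of the $N$ variables from their average. Then $|\hat T-T\sqrt{1-1/N}|\le K\Delta$ with probability at least $1-2e^{-K^2/2}$.
- **Normal hazard.** The function $H=\varphi/\bar\Phi$ is increasing and convex, and $H(t)\ge(1+t)/2$ for all $t$. For $t>0$, $H(t)/t$ is decreasing and $H(t)\le t+\min(1,1/t)$.

### Proof of Proposition 1

Let $v=\Pr[Z\le t]$. The event $Z_{(m-k)}\le t$ has probability $B_k(v)$, so we may assume $B_k(v)>\zeta$.

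Given which samples are at most $t$, those samples are i.i.d., and by (1) their mean is at least $\mu-r(v)$. By the validity of Gaffke's bound, the conditional probability that $\mu>r(v)+q_t(\zeta/B_k(v))$ is at most $\zeta/B_k(v)$. Multiplying by $B_k(v)$ proves the claim. ∎

### Proof of Theorem 1

We begin with a Gaussian comparison.

**Lemma 1.** *Let $S,T,\Delta$ be as above and let $K\ge2.4$. Suppose $S=Q_S(\Phi(G))$, where $Q_S$ is the quantile function of $S$ and $G$ is standard normal. With probability at least $1-2e^{-K^2/2}$,*
$$
|G|\le K,\qquad S\ge-KT-K^2\Delta/6,\qquad S\ge TG-17K^2\Delta. \tag{4}
$$

*Proof.* Each of the first two inequalities fails with probability at most $e^{-K^2/2}$. We show that together they imply the third.

Suppose first that $T\le12K\Delta$. If $G\le0$, then $S-TG\ge S\ge-13K^2\Delta$. If $G>0$, then $S$ is at least a median of its law, so $S\ge-T$. Hence $S-TG\ge-12K(K+1)\Delta\ge-17K^2\Delta$.

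Otherwise, rescale so that $T=1$ and $\Delta<1/(12K)<0.035$. Let $\Lambda(\theta)=\log\mathbb E[e^{\theta S}]$. Boundedness of the summands gives $|\Lambda'''|\le\Delta\Lambda''$. For $0<\theta\le1/(8\Delta)$, put
$$
a=\Lambda'(\theta),\qquad u=\theta\sqrt{\Lambda''(\theta)},\qquad w=\sqrt{2(\theta a-\Lambda(\theta))}=\Big(2\int_0^\theta t\Lambda''(t)\,dt\Big)^{1/2}.
$$
Since $\log\Lambda''$ is $\Delta$-Lipschitz and vanishes at 0, we have $|\log(a/\theta)|\le\theta\Delta$. Also, the ratio of any two of $u,w,\theta$ is at most $e^{\theta\Delta/2}<1.07$. In particular $|a-w|\le1.65\,\theta^2\Delta$.

Under the law tilted by $e^{\theta S}$, the variable $S'=(S-a)/\sqrt{\Lambda''(\theta)}$ is a standardized i.i.d. sum, and
$$\Pr[S>a]=e^{-w^2/2}\,\mathbb E_\theta[e^{-uS'};\,S'>0].$$
The function $x\mapsto e^{-ux}\mathbf 1\{x>0\}$ has total variation at most 2. So Berry–Esseen gives
$$
\Pr[S>a]=\varphi(w)\Big(\frac1{H(u)}+\rho\Big),\qquad|\rho|\le\sqrt{2\pi}\cdot0.96\cdot1.07\,\Delta\le2.6\Delta .
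$$
The same estimate holds for $\Pr[S\ge a]$. Now $|\rho|H(u)\le2.6\Delta(1+u)<1/2$, and $|\log(H(w)/H(u))|\le|\log(w/u)|$. Using $|\log(1+x)|\le1.4|x|$ for $|x|\le1/2$, we get
$$
\Big|\log\frac{\Pr[S>a]}{\bar\Phi(w)}\Big|\le\frac{\theta\Delta}2+3.64\,\Delta(1+u)\le5\Delta(1+w).
$$
The integrals of $H$ over $[w-16\Delta,w]$ and $[w,w+16\Delta]$ are each at least $8\Delta(1+w-8\Delta)\ge5\Delta(1+w)$. Therefore
$$\bar\Phi(w+16\Delta)\le\Pr[S>a]\le\Pr[S\ge a]\le\bar\Phi(w-16\Delta).$$
At $\theta=0$ this follows directly from Berry–Esseen. For $\theta<0$, apply it to $-S$ and give $w$ the sign of $\theta$. We obtain
$$\Pr[S\le a]\le\Phi(w+16\Delta)\qquad\text{for all }|\theta|\le1/(8\Delta).$$

Since $1/(8\Delta)>1.5K$, the continuous function $w(\theta)$ takes every value in $[-1.4K,1.4K]$. Choose $\theta$ with $w=G-17\Delta$, so that $|w|\le1.25K$ and $|\theta|\le1.34K$. For this value of $a$, the distribution function of $S$ is below $\Phi(G)$. Hence
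$$S=Q_S(\Phi(G))\ge a\ge G-17\Delta-3K^2\Delta\ge G-17K^2\Delta.\qquad∎$$

We now prove the theorem. Put
$$n=m-1,\quad N=m-2,\quad \epsilon=\eta/5,\quad K=\sqrt{2\log(1/\epsilon)},\quad v_1=(\zeta'+\epsilon)^{1/n}.$$
Then $K\ge\sqrt{2\log20}>2.4$, and the remainder in (2) is $20K^2\Delta/N$. Let $\mathcal E_1$ and $\mathcal E_2$ be the events that $\mu$ exceeds the first and the second entry of (2).

**Step 1: Condition on the extremes.** Write $Z_i=Q_Z(\xi_i)$ with independent uniform $\xi_i$. Condition throughout on $\min_i\xi_i=\xi_*$, and put $Q(v)=Q_Z(\xi_*+(1-\xi_*)v)\ge Q_Z(v)$. The other $n$ samples are the images under $Q$ of $n$ independent uniforms. Let $V$ be the largest of these uniforms, so that $\Pr[V\le v]=v^n$.

For $0<v<1$, define
$$
A(v)=\frac1v\int_0^vQ,\qquad T(v)^2=\frac Nv\int_0^v(Q-A(v))^2,\qquad\Delta(v)=Q(v)-Q(0).
$$
The functions $A(v)$ and $\Delta(v)$ are nondecreasing, and $A(v)\ge\mu-r(v)$ by (1). The observed range is $\Delta=\Delta(V)$.

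Given $V$, the $N$ middle samples are i.i.d. with mean $A(V)$ in an interval of length $\Delta$. Their centered sum $S$ has variance $T(V)^2$. Using auxiliary randomness, couple $S$ with $G$ as in Lemma 1, conditionally on $V$. Then $G$ is standard normal and independent of $V$.

Let $\hat T^2$ be the sum of squared deviations of the middle samples. Then $\hat T\le m\hat y\le\hat T+\Delta$ and $2\hat y\le\Delta$, so $|N\hat y-\hat T|\le\Delta$. Also $T(V)(1-\sqrt{1-1/N})\le\Delta/4$. Hence, on an event $\mathcal G$ of probability at least $1-4\epsilon$, both (4) and
$$|N\hat y-T(V)|\le(K+5/4)\Delta$$
hold. It remains to show that
$$
\Pr[\mathcal E_1\cup(\mathcal E_2\cap\mathcal G)]\le\zeta'+\epsilon. \tag{5}
$$

Take any $v_0\in[v_1,1)$, and put $\beta=\zeta'/v_0^n$ and $z_0=z(\beta)$. Since $\epsilon\le\beta\le1-\epsilon$, we have $|z_0|\le K$. Combine the three inequalities
$$\Gamma_r(\hat y)\ge r(v_0)+\hat yz_0,\qquad \mu-r(v_0)\le A(v_0),\qquad N\bar Z\ge NA(V)+S-\Delta.$$
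Because $20K^2-1-K(K+5/4)\ge18K^2$, on $\mathcal E_2\cap\mathcal G$ they give
$$
N\big(A(v_0)-A(V)\big)>S+z_0T(V)+18K^2\Delta . \tag{6}
$$
This holds simultaneously for all such $v_0$.

**Step 2: Samples with a large range.** Call $v\in[v_1,1)$ *regular* if $T(v)>4K\Delta(v)$.

Suppose $V\ge v_1$ is not regular. On $\mathcal G$, (4) gives
$$S+z_0T(V)\ge-2KT(V)-K^2\Delta/6\ge-9K^2\Delta.$$
This contradicts (6) with $v_0=V$. So on $\mathcal E_2\cap\mathcal G$, either $V<v_1$ or $V$ is regular.

On $\mathcal E_1$ we have $Q(V)<A(v_\circ)\le Q(v_\circ)$, and hence $V<v_1$. If no regular point exists, (5) follows from $\Pr[V<v_1]=\zeta'+\epsilon$.

**Step 3: Samples below a regular point.** Otherwise, fix a regular $v_0$. Given $V\le v_0$, we can write $V=v_0e^{-t/n}$ with $t$ a unit exponential. Let $A_t,T_t,\Delta_t$ denote the values at $v_0e^{-t/n}$, and put $I_t=\int_0^t\Delta_x\,dx$.

The functions $A$ and $T^2$ are locally absolutely continuous. Almost everywhere,
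$$vA'=Q-A,\qquad v(T^2)'=N(Q-A)^2-T^2 .$$
Both $N(Q-A)^2$ and $T^2$ lie in $[0,N\Delta(v)^2]$. Integrating in $t$ gives
$$
N(A_0-A_t)\le I_t,\qquad|T_t-T_0|\le\frac{|T_t^2-T_0^2|}{T_0}\le\frac{\Delta_0I_t}{T_0}\le\frac{I_t}{4K}.
$$
On $\mathcal E_2\cap\mathcal G$, (4) and (6) imply $I_t>T_t(G+z_0)+3\Delta_t$. Since $|G+z_0|\le2K$, it follows that
$$
G<-z_0+\frac{3}{2T_0}(I_t-2\Delta_t).
$$

Concavity of $\log\Phi$ gives $\Phi(-z_0+x)\le\beta e^{H(z_0)x}$ for all real $x$. Put $c=3H(z_0)/(2T_0)$. Regularity gives $c\Delta_t\le3(K+1/K)/(8K)\le1/2$, and therefore $e^{-2c\Delta_t}\le1-c\Delta_t$. By the independence of $G$ and $V$,
$$
\Pr[\mathcal E_2\cap\mathcal G,\ V\le v_0]\le v_0^n\beta\int_0^\infty e^{-t+cI_t}(1-c\Delta_t)\,dt=v_0^n\beta=\zeta'.
$$
The integral equals 1 because its integrand is the derivative of $-e^{-t+cI_t}$ and $cI_t\le t/2$. Let $v_0$ approach the supremum of the regular points. By Step 2, $\Pr[\mathcal E_2\cap\mathcal G]\le\zeta'$.

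**Step 4: The first entry.** Keep a regular $v_0$. Let $Z'=Q(v_0\xi)$ with $\xi$ uniform, and let $p=\Pr[Z'\ge A_0]$. Then
$$T_0^2\le N\Delta_0\,\mathbb E|Z'-A_0|=2N\Delta_0\,\mathbb E(Z'-A_0)_+\le2Np\Delta_0^2,$$
so $Np>8K^2$. On $\mathcal E_1$, all $n$ samples lie below $A(v_\circ)\le A_0$. Since $Q(\xi)\ge Z'$, this has probability at most $(1-p)^n\le e^{-8K^2}\le\epsilon$.

This proves (5). The total error probability is at most $\zeta'+5\epsilon=\zeta$ for every $\xi_*$, and averaging over $\xi_*$ completes the proof. ∎

### Proof of Corollary 1

The deterministic function $r_Z(v)=\mu-v^{-1}\int_0^vQ_Z$ satisfies (1), and $U_r$ is nondecreasing in $r$. By Theorem 1, it suffices to show that $\hat r\ge r_Z$ on $[v_\circ,1]$ with probability at least $1-\eta$.

In the bounded case, $r_Z(v)\le(b-\mu)(1/v-1)$, and Hoeffding's inequality applies.

In the variance case, let $v<1$ and let $B$ be the event that $Z$ lies in the bottom $v$ of its distribution. The law of total variance gives
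$$\sigma^2\ge v\operatorname{Var}(Z\mid B)+\frac v{1-v}\,r_Z(v)^2 .$$
For an independent copy $(Z',B')$,
$$
v\operatorname{Var}(Z\mid B)\ge\mathbb E\big[\tfrac12(Z-Z')^2;\,B\cap B'\big]\ge\mathbb E\min\{\tfrac12(Z-Z')^2,M\}-2(1-v)M .
$$
By Hoeffding's inequality, with probability at least $1-\eta$ the right side is at least $\hat\omega$ for all $v\ge v_\circ$. ∎

### Proof of Corollary 2

Substitute $v=e^{-\lambda/(m-1)}$. In the resilient and moment classes, $r(v)/x_m\to\lambda^\alpha$ uniformly for bounded $\lambda\ge0$. This is the uniform convergence theorem for regular variation (Bingham et al., 1987, Section 1.5).

The hypothesis implies $\log(1/\eta_m)=o(\sqrt m)$. So the corrections in Corollary 1 vanish, and $\hat\omega-\tau_m^2\to0$ in probability. The same uniform limit therefore holds in probability for $\hat r$. Also $\hat y/y_m\to1$ in probability.

The function $\sup_\lambda\{x\lambda^\alpha+yz(\zeta e^\lambda)\}$ is homogeneous in $(x,y)$, and it is continuous for $x,y\ge0$ and $0<\zeta<1/2$. At $y=0$, continuity follows from lower semicontinuity and the upper bound $x\log^\alpha(1/\zeta)+yz(\zeta)$. Hence $\Gamma_r(\hat y)/W_m\to1$ in probability, and likewise with $\hat r$. The remainder in (2) is $o_P(y_m)$ by hypothesis.

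Finally, $(Z_{(m)}-\bar Z)/y_m\to\infty$ in probability. So the margin of the first entry is at least
$$(1-o_P(1))\big(x_m\log^\alpha(1/\zeta)+y_mz(\zeta)\big)\ge(1-o_P(1))W_m.\qquad∎$$

### Proof of Theorem 2

Write $z_\lambda=z(\zeta e^\lambda)$. We first show that, for fixed $0\le\lambda<\log(1/\zeta)$, $h\ge0$ and $\varepsilon>0$,
$$
\limsup_m\Pr\big[U'-\mu\le x_m\lambda^\alpha+hy_m-\varepsilon W_m\big]\le\Phi(h-z_\lambda). \tag{7}
$$
Pass to a subsequence along which $x_m/W_m$ converges. If the limit is 0, the case $\lambda=0$ implies the other cases. So when $\lambda>0$ we may assume that $x_m/y_m$ is bounded away from 0.

**The alternative law.** Fix a small $\gamma>0$. By truncating and standardizing $X$, choose a bounded function $g$ with $\mathbb Eg(X)=0$, $\mathbb Eg(X)^2=1$ and $\mathbb E[Xg(X)]\ge1-\gamma$. Let $P_h$ have density $1+hg(X)/\sqrt m$ with respect to the true law $P$, and let $Z^h\sim P_h$.

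Put $p=\lambda/m$ and $d=(1-\gamma)x_m\lambda^\alpha$. Let $J$ be independent of $Z^h$, equal to $d/p$ with probability $p$ and to 0 otherwise. When $\lambda=0$, take $J=0$. Let $P'$ be the law of $Z^h+J$. In the bounded class, instead obtain $P'$ by replacing $Z^h$ with $b$ with probability $p$.

In all cases $P'\ge(1-p)P_h$ as measures. For large $m$, the mean of $P'$ satisfies
$$\mu'\ge\mu+(1-\gamma)(x_m\lambda^\alpha+hy_m).$$
We check below that $P'$ belongs to the class for large $m$. Validity under $P'$ then gives
$$P_h^m[U'<\mu']\le\zeta(1-p)^{-m}\to\zeta e^\lambda .$$
By a Taylor expansion, $\log(dP_h^m/dP^m)$ converges in law under $P^m$ to $N(-h^2/2,h^2)$. The Neyman–Pearson lemma yields $\limsup P^m[U'<\mu']\le\Phi(h-z_\lambda)$. Taking $\gamma$ small proves (7).

**Membership in the class.** This is immediate in the bounded class.

In the variance class, $P'$ has variance at most $\tau_m^2+(1-\gamma)^2(\sigma^2-\tau_m^2)+o(1)$, which is eventually below $\sigma^2$.

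In the moment class, $\|Z^h-\mathbb EZ^h\|_l\le(1+o(1))\tau_m\|X\|_l$, which settles $\lambda=0$. If $\lambda>0$, our assumption on $x_m/y_m$ forces $\tau_m\to0$. Since $\|J-\mathbb EJ\|_l\le(1-\gamma)\sigma+o(1)$, Minkowski's inequality applies.

In the resilient class, put $\psi(q)=s(1-q)$. For a random variable $R$, define
$$\psi_R(q)=\sup\{|\mathbb E[R\mid B]-\mathbb ER|:\Pr[B]\ge q\}.$$
This is subadditive in $R$, so it suffices to prove $\psi_{Z^h}+\psi_J\le\psi$ on $(0,1]$.

Conditioning on events of probability at least $q$ produces exactly the laws with density at most $1/q$. Hence, with $c_m=1+h\|g\|_\infty/\sqrt m$,
$$
\psi_{Z^h}(q)\le\tau_m\psi_X(q/c_m)+hy_m,\qquad\psi_J(q)\le\frac d{\max(p,q)}.
$$
Continuity and regular variation give $\psi(q/c_m)/\psi(q)\to1$ uniformly. So $\sup_q\psi_{Z^h}/\psi\le\kappa+o(1)$, and this supremum tends to 0 if $\tau_m\to0$.

For $\lambda>0$, regular variation gives $d\sim(1-\gamma)p\psi(p)$ and $\inf_{q\ge p}q\psi(q)\sim p\psi(p)$. As $\psi$ is nonincreasing, $\sup_q\psi_J/\psi\le1-\gamma+o(1)$. This settles the cases $\lambda=0$ and $\tau_m\to0$.

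In the remaining case $\tau_m$ is constant, and $\psi(1/m)/\sqrt m$ is bounded away from 0 along our subsequence. In particular $\alpha\le1/2$. Take any $q_m\in(0,1]$ such that $mq_m$ converges in $[0,\infty]$.

- If the limit is $0$ or $\infty$, then $\psi_J(q_m)/\psi(q_m)\to0$ by regular variation with $0<\alpha<1$.
- Otherwise $\psi_{Z^h}(q_m)=o(\sqrt m)=o(\psi(q_m))$, because $\mathbb EX^2<\infty$ implies $\psi_X(q)=o(q^{-1/2})$.

In either case one ratio vanishes and the other stays bounded away from 1. So $\psi_{Z^h}+\psi_J\le\psi$ everywhere for large $m$.

**Part 1.** Pass to a subsequence that attains the limit superior and along which $x_m/(x_m+y_m)$ converges. Fix $\lambda$ such that eventually $x_m\lambda^\alpha+y_mz_\lambda\ge(1-\varepsilon/3)W_m$. If $U'-\bar Z\le(1-\varepsilon)W_m$, then
$$U'-\mu\le x_m\lambda^\alpha-\varepsilon W_m/3\qquad\text{or}\qquad\bar Z-\mu>-y_mz_\lambda+\varepsilon W_m/3 .$$
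We have $W_m\ge y_mz(\zeta)$. So (7) with $h=0$ and the central limit theorem bound the limit superior by $\Phi(-z_\lambda)+\Phi(z_\lambda-\varepsilon z(\zeta)/3)<1$.

**Part 2.** Pass to a subsequence that attains the limit superior and along which $\lambda_m\to\lambda$. Then $\zeta e^\lambda\le\Phi(t)<1$, so $h=t+z_\lambda\ge0$. Since $W_m+ty_m=x_m\lambda^\alpha+hy_m+o(W_m)$, the claim follows from (7) with $\varepsilon/2$. ∎

### Proof of Theorem 3

As in Zhao et al. (2020), fix $w$ with $\|w\|_*=1$ and $\langle w,\mathbb E[Z]\rangle=\|\mathbb E[Z]\|$. Apply Theorem 1 to $\langle w,Z_i\rangle$, and bound the maximum, mean and range of these projections by the corresponding norms. ∎

### Proof of Proposition 2

**Part 1.** For some $c>0$, we have $Z_{(m-k)}-\bar Z\ge c\tau_m$ with probability tending to 1. On the other hand, $W_m=O(x_m+y_m)=o(\tau_m)$.

**Part 2.** Write $D_i=E_i/\sum_jE_j$ with independent unit exponentials. Then
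$$
m\Big(D_0b+\sum_{i\ge1}D_iZ_i-\bar Z\Big)=\frac m{\sum_jE_j}\Big(E_0(b-\bar Z)+\sum_{i\ge1}(E_i-1)(Z_i-\bar Z)\Big).
$$
In probability, $\sum_i(Z_i-\bar Z)^2\to t^2$ and $\max_i|Z_i-\bar Z|\to0$. By Lindeberg's theorem, the conditional law converges to that of $(b-\mu)E+tG$. This law has a positive density, so the quantiles converge.

We have $\lim mW_m=(b-\mu)\lambda+tz_\lambda$ for some $\lambda<\log(1/\zeta)$. The event $\{E\ge\lambda,\ G>z_\lambda\}$ has probability $\zeta$. It is contained in $\{(b-\mu)E+tG>\lim mW_m\}$, which has strictly larger probability. Hence $c_t>\lim mW_m$.

**Part 3.** The first inequality holds because $\sqrt\lambda$ has infinite slope at 0. For the second, Cauchy–Schwarz gives
$$mW_m^2\le\sigma^2\sup_\lambda\{\lambda+(z_\lambda)_+^2\}.$$
The bound $\bar\Phi(z)\le e^{-z^2/2}/2$ for $z\ge0$ gives $(z_\lambda)_+^2\le2(\log(1/(2\zeta))-\lambda)_+$. The supremum is therefore at most $\max\{2\log(1/(2\zeta)),\,\log(1/\zeta)\}<2\log(1/\zeta)$. ∎
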